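# An Exactly Solvable Model of Cross-Training with Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andradóttir, Ayhan, and Down call a flexibility structure capacity effective if it attains the capacity of full flexibility and has the whole network as its only bottleneck. We ask what the sparsest such structure typically looks like. We assume that the classes carry equal nominal loads, and that each mean service time is an independent exponential variable divided by an arbitrary server speed. For any number of servers and at least two classes, we find the exact joint law of the capacity, the servers' shadow prices, and their numbers of skills. It is obtained by intersecting independent random staircases with hyperbolas.

With $n$ unit-speed servers and $n$ classes, the capacity is asymptotic to about $0.687n$ and has Gaussian fluctuations. About 30% of the servers need one skill, 45% need two, and 25% need more. These limits are given by Bessel functions, and they also hold for uniformly distributed mean service times. In the exponential case, the probability that some 2-chain is capacity effective decays exponentially with base about $0.0885$. Targeting all flexibility on one demand is exponentially more likely to be capacity effective.

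## 1 Introduction

This paper concerns the cross-training of servers whose abilities vary irregularly from task to task. Andradóttir, Ayhan, and Down [3] propose two requirements for a flexibility structure. It should support as much demand as full flexibility, and no proper subset of the classes should be a bottleneck. They call such structures *capacity effective*, and they give conditions on the rates under which chains and targeted structures qualify. They expect intermediate structures to occur as well, but regard their enumeration as impractical. We ask how often the different structures occur. If the service rates are drawn at random and then revealed to the designer, what does the sparsest capacity effective structure look like, and what capacity does it deliver?

With $M$ servers and $K$ classes, this is a question about the optimal basis of a linear program (LP) with $MK$ random coefficients in its constraint matrix. We show that it has an exact answer when the classes have equal nominal loads and the mean service times are independent and exponentially distributed, up to server speeds. In distribution, the capacity and the number of skills of every server can be found by merging $M$ independent increasing sequences. For servers of equal speed, we deduce limit laws for large systems and extend them to other densities that are regular and positive at the origin. In the exponential model with equal speeds, we also compare the probabilities of the structures studied in [3].

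Chaining goes back to Jordan and Graves [8], and Gurumurthi and Benjaafar [6] observed numerically that other structures can do better in asymmetric systems. When the rates depend only on the server, Shi et al. [15] and Varma and Maguluri [17] describe the sparsest structures that pool all of the servers. For general rates, it is standard that $M+K-1$ skills suffice for maximal capacity [2, 9], and trees play a similar role in work on complete resource pooling [7]. These results do not describe the distribution of the tree when the rates are random.

The reciprocal of the capacity is the optimal makespan of divisible jobs on unrelated machines. Piersma and Romeijn [13] analyze the makespan for random processing times when the number of machines is fixed and the number of jobs grows. Chawla et al. [4] approximate the expected optimal makespan within constant or larger factors. We know of no earlier exact law for this LP at general sizes, and of no earlier limit constant when the numbers of jobs and machines grow in proportion.

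The closest results in kind concern the random assignment problem: the $\zeta(2)$ limit of Aldous [1], and Parisi's formula for the mean, proved by Linusson and Wästlund [10] and by Nair et al. [11]. There the feasible region is fixed and only the objective is random. We borrow the idea of conditioning on the optimal basis, which is due to Karp and was developed by Dyer et al. [5]. Our main new step is an identity that sums over all bases. It is derived from Cayley's formula, in the spirit of the Abel–Cayley–Hurwitz expansions studied by Pitman [14].

Section 2 describes the results informally, and Section 3 sets out the model. Section 4 identifies the minimal capacity effective structure and its probability density. Section 5 contains the exact law and its limits. Section 6 treats chains, targeted flexibility, and the "N" and "W" structures, and Section 7 concludes. The proofs are in the appendices.

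## 2 Overview of Results

For almost all service rates there is a single minimal capacity effective structure. It is a tree, and a structure is capacity effective exactly when it contains this tree.

Suppose for now that the servers have unit speed. Give each server its own staircase in the positive quadrant. The staircase moves alternately right and up, and all of its steps have independent exponential lengths. Push the hyperbola $ab=u$ outwards by increasing $u$ from zero. Every server starts with one skill, and gains another whenever the hyperbola reaches the foot of a new vertical step of its staircase. Stop when $M+K-1$ skills have been handed out.

In the exponential model, the resulting skill counts have exactly the law of those in the minimal structure. Jointly with them, the shadow price of each server is distributed as $1/a$, where $(a,b)$ is the point at which its staircase crosses the final hyperbola. The capacity is the sum of these prices.

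The staircases interact only through the stopping rule, so large systems are easy to analyze. When $M=K\to\infty$, the proportions of servers with each number of skills converge to the following rounded values.

| Skills | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Proportion | 0.303 | 0.449 | 0.201 | 0.042 | 0.006 |

The average is two, as in a chain, but fewer than half of the servers have two skills.

## 3 Queueing Model

We use the model of [3]. There are $M\ge1$ servers and $K\ge2$ classes in an open network of arbitrary topology. Let $\tilde\lambda_k>0$ be the total arrival rate to class $k$ given by the traffic equations. Server $j$ works on class $k$ at rate $\mu_{j,k}>0$ if trained for it. Training is indicated by $f_{j,k}\in\{0,1\}$, and we identify a structure $\{f_{j,k}\}$ with a bipartite graph on the servers and classes. Put $\bar\mu_{j,k}=\mu_{j,k}/\tilde\lambda_k$.

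For a set $\Gamma$ of classes, let $\gamma^*(\Gamma)$ be the maximum of $\gamma$ subject to

$$\sum_{j}\delta_{j,k}\bar\mu_{j,k}f_{j,k}\ge\gamma,\qquad k\in\Gamma;\tag{1}$$

$$\sum_k\delta_{j,k}\le1,\qquad j=1,\dots,M;\tag{2}$$

$$\delta_{j,k}\ge0\qquad\text{for all }j,k.\tag{3}$$

Here $\delta_{j,k}$ is the fraction of time that server $j$ spends on class $k$. The *capacity* $\gamma^*(\{1,\dots,K\})$ is the supremum of the factors by which demand can be multiplied while the network remains stabilizable [3, Proposition 1]. Let $\bar\gamma$ be the capacity under full flexibility, when all $f_{j,k}=1$. A structure is *capacity effective* if

$$\gamma^*(\{1,\dots,K\})=\bar\gamma\tag{4}$$

and

$$\gamma^*(\Gamma)>\gamma^*(\{1,\dots,K\})\quad\text{for every proper subset }\Gamma.\tag{5}$$

The rates are drawn once, before the structure is chosen, according to

$$\bar\mu_{j,k}=\beta_j/\tau_{j,k}.\tag{6}$$

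The speeds $\beta_j>0$ are arbitrary constants, and the $\tau_{j,k}$ are positive, independent, and identically distributed. In the *exponential model*, the $\tau_{j,k}$ are exponential with mean one.

To interpret (6), start from the generalist servers of [3], whose rates are $\beta_j\mu_k$. Suppose that the nominal loads $\tilde\lambda_k/\mu_k$ are equal, and normalize them to one. Then multiply each mean service time by an independent factor $\tau_{j,k}$, which measures how poorly server $j$ is suited to class $k$. Individual service times need not be exponential.

## 4 Determining the Minimal Structure

Under full flexibility and with all classes included, the dual of (1)–(3) is

$$\text{minimize }\sum_js_j\quad\text{subject to}\quad s_j\ge\bar\mu_{j,k}y_k,\quad y_k\ge0,\quad\sum_ky_k=1.\tag{7}$$

The variable $s_j$ is the shadow price of server $j$. The next statement follows from standard LP arguments and serves to define our object of study.

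**Proposition 1** *For Lebesgue-almost every positive matrix $\{\bar\mu_{j,k}\}$, the full flexibility LP and its dual have unique optimal solutions $\delta^*$ and $(s^*,y^*)$. The pairs with $\delta^*_{j,k}>0$ form a spanning tree $T^*$. A structure is capacity effective if and only if it contains $T^*$.*

Let $x^*_{j,k}=s^*_j\delta^*_{j,k}$ be the value of the time that server $j$ gives to class $k$. For any spanning tree $T$ with positive edge weights $x$, let $d_j$ and $c_k$ be the degrees of server $j$ and class $k$, and put

$$s_j=\sum_kx_{j,k},\qquad r_k=\sum_jx_{j,k},\qquad S=\sum_js_j,\qquad a_j=\frac{\beta_j}{s_j},\qquad y_k=\frac{r_k}{S}.\tag{8}$$

Stars denote these quantities for $(T^*,x^*)$. By complementary slackness, this agrees with the notation $s^*,y^*$, and $S^*=\bar\gamma$.

**Proposition 2** *In the exponential model, the pair $(T^*,x^*)$ has density*

$$p(T,x)=\frac{1}{S^{M+K-2}}\prod_{k=1}^Kr_k^{c_k-1}\prod_{j=1}^M\frac{a_j^{d_j}e^{-a_j}}{s_j}\tag{9}$$

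*with respect to counting measure on spanning trees and Lebesgue measure on positive edge weights.*

## 5 Characterizing the Minimal Structure

The product over classes in (9) couples servers that share a class. After summing over trees, however, it no longer matters how each server's time is divided.

To state this precisely, fix positive integers $d_j$ with sum $M+K-1$. Give server $j$ a set of $d_j$ distinguishable *pieces*, with positive weights adding up to $s_j$. A *grouping* is a partition of all the pieces into $K$ blocks such that we obtain a tree by drawing, for each piece, an edge between its server and its block. Write $x(B)$ for the total weight of a block $B$, and define

$$H=\sum_{\text{groupings}}\ \prod_{\text{blocks }B}x(B)^{|B|-1}.$$

**Proposition 3** *The sum $H$ depends on the weights only through $s_1,\dots,s_M$. With $S=\sum_js_j$,*

$$K!\,H=\sum_{P\subsetneq\{1,\dots,M\}}(K+|P|-2)!\;S^{M-1-|P|}\Big(\sum_{j\notin P}(d_j-1)\Big)\prod_{j\in P}s_j\prod_{j\notin P}d_j.\tag{10}$$

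We now define the staircases. Let $X_1<X_2<\cdots$ and $Y_1<Y_2<\cdots$ be independent Poisson processes of rate one on $(0,\infty)$. The staircase is the path through

$$(X_1,0),\ (X_1,Y_1),\ (X_2,Y_1),\ (X_2,Y_2),\ \dots.$$

For $u>0$, put

$$D(u)=1+\#\{i\ge1:X_{i+1}Y_i\le u\},\qquad A(u)=\max\{X_{D(u)},\,u/Y_{D(u)}\}.$$

The path meets the hyperbola $ab=u$ at $a=A(u)$, and by then it has begun $D(u)$ vertical steps. Let $(D_j,A_j)$, $j=1,\dots,M$, be independent copies of this process, and set

$$U=\min\Big\{u:\sum_{j=1}^MD_j(\beta_ju)=M+K-1\Big\}.$$

**Theorem 1** *Consider the exponential model with $M\ge1$, $K\ge2$, and arbitrary speeds.*

*(i) The numbers of skills and the shadow prices satisfy*

$$\big(d_j^*,\,s_j^*\big)_{j=1}^M\ \overset{d}{=}\ \Big(D_j(\beta_jU),\ \frac{\beta_j}{A_j(\beta_jU)}\Big)_{j=1}^M.$$

*In particular, $\bar\gamma$ has the law of $\sum_j\beta_j/A_j(\beta_jU)$.*

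*(ii) List the positive time fractions $\delta^*_{j,k}$ of each server in an independent, uniformly random order. Given all of the $d_j^*$ and $s_j^*$, these $M$ vectors are independent, and each is uniform on its simplex.*

For example, the strong law gives $D(u)\sim A(u)\sim\sqrt u$ as $u\to\infty$. If the servers are fixed and $K\to\infty$, it follows that

$$\frac{d_j^*}{K}\to\frac{\sqrt{\beta_j}}{\sum_i\sqrt{\beta_i}},\qquad K\bar\gamma\to\Big(\sum_i\sqrt{\beta_i}\Big)^2$$

in probability.

We turn to systems in which $M$ and $K$ are both large. From now on $z=2\sqrt u$, and $\mathsf I_\nu,\mathsf K_\nu$ denote the modified Bessel functions evaluated at $z$. Appendix B.3 shows that

$$\pi_d(u):=\mathbb P(D(u)=d)=\frac{u^{d-1}}{((d-1)!)^2}\Big(z\mathsf K_1+\frac{2u}{d}\mathsf K_0\Big),\tag{11}$$

$$G(u):=\mathbb E[1/A(u)]=2(\mathsf I_0\mathsf K_0+\mathsf I_1\mathsf K_1),\tag{12}$$

$$F(u):=\mathbb E[D(u)]-1=uG(u)-z\mathsf I_1\mathsf K_0,\tag{13}$$

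and that $F$ increases strictly from $0$ to $\infty$.

**Theorem 2** *Suppose that all $\beta_j=1$ and that the $\tau_{j,k}$ have a fixed density $\rho$ with $\rho(t)=1+O(t)$ as $t\downarrow0$. Let $M\to\infty$ and $K/M\to\kappa\in(0,\infty)$. Define $u$ and $u_M$ by $F(u)=\kappa$ and $F(u_M)=(K-1)/M$.*

*(i) We have $\bar\gamma/M\to G(u)$ in probability. Moreover, $(\bar\gamma-MG(u_M))/\sqrt M$ converges in distribution to a centered normal variable with variance*

$$\sigma^2=\operatorname{Var}\Big(\frac1{A(u)}+\frac{D(u)}u\Big).$$

*(ii) For each $d\ge1$, the proportion of servers with $d$ skills in $T^*$ converges in probability to $\pi_d(u)$.*

*(iii) The ratio of $\max_jd_j^*$ to $\log M/(2\log\log M)$ converges in probability to one. For each $\varepsilon>0$, with probability tending to one, $\max_kc_k^*\ge(1-\varepsilon)G(u)\log M$.*

The hypothesis covers the exponential distribution and the uniform distribution on $(0,1)$. For $\kappa=1$, numerical evaluation gives

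$$u\approx2.048,\qquad G(u)\approx0.687,\qquad\sigma^2\approx0.333,$$

and the table in Section 2.

In scheduling terms, take $n$ divisible jobs and $n$ unrelated machines with processing times $\tau_{j,k}$. Then $n$ times the optimal makespan converges to $1/G(u)\approx1.455$. This is the total processing time when the machines are equally loaded. The corresponding constant when each machine must take exactly one whole job is $\zeta(2)\approx1.645$ [1].

## 6 Specific Flexibility Structures

Throughout this section we assume the exponential model with all $\beta_j=1$. Substituting $x_{j,k}=s_jv_{j,k}$ in (9) gives, for every spanning tree $T$,

$$\mathbb P(T^*=T)=\Big(\prod_j\frac1{(d_j-1)!}\Big)\,\mathbb E\Big[S^{-(M+K-2)}\prod_kr_k^{c_k-1}\Big].\tag{14}$$

In this expectation, each $1/s_j$ is exponential with mean one, each vector $(v_{j,k}:(j,k)\in T)$ is uniform on its simplex, and all of these are independent.

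### 6.1 Chains

Let $M=K=n$. A 2-chain is a cycle through all of the servers and classes. The designer may choose its order after seeing the rates.

**Proposition 4** *For $n\ge2$, the probability that some 2-chain is capacity effective is*

$$p_n=\frac{(n!)^2}{(2n-3)!}\int_0^\infty u^{2n-3}\sum_{\pm}\frac z2\big(\mathsf K_1\pm\sqrt6\,\mathsf K_0\big)\Big(\mathsf K_0\pm\sqrt{2/3}\,\mathsf K_1\Big)^{n-1}du,\tag{15}$$

*where the two signs agree in each term. Consequently,*

$$\lim_{n\to\infty}p_n^{1/n}=\max_{z>0}\frac{z^4}{64}\Big(\mathsf K_0+\sqrt{2/3}\,\mathsf K_1\Big)\approx0.0885.\tag{16}$$

### 6.2 Targeted Flexibility

Again let $M=K=n$, and start from a perfect matching of servers to classes. A structure *targeted on a demand* also trains every server for one common class. A structure *targeted on a server* instead trains one server for every class. Let $p_n^{\rm dem}$ and $p_n^{\rm srv}$ be the probabilities that some structure of the respective kind is capacity effective.

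**Proposition 5** *As $n\to\infty$:*

*(i) We have $\liminf\,(p_n^{\rm dem})^{1/n}\ge\max_{z>0}z^3\mathsf K_1/8\approx0.145$. Hence $p_n^{\rm dem}/p_n$ grows exponentially.*

*(ii) We have $p_n^{\rm srv}=\exp(-2n\log n+O(n))$.*

The same ranking appears in the three-server system examined in [3]. For $n=3$, evaluating (14) gives about $0.473$ for targeting a demand, $0.286$ for a chain, and $0.085$ for targeting a server. The remaining $0.156$ belongs to the tree in which one server knows every class and one class is known by every server.

### 6.3 The "N" and "W" structures

For two servers the answer is elementary.

**Proposition 6** *Let $M=2$ and $K\ge2$. For $d=1,\dots,K$,*

$$\mathbb P(d_1^*=d)=\frac{\frac1K\binom Kd\binom K{d-1}}{\frac1{K+1}\binom{2K}K}.$$

*The capacity is independent of $d_1^*$. Its reciprocal has the law of $RB(1-B)$, where $R$ is gamma with shape $K+1$ and scale one, and $B$ is an independent beta$(K,K)$ variable. In particular,*

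$$\mathbb E[1/\bar\gamma]=\frac{K(K+1)}{2(2K+1)}.$$

The probability above is a Narayana number divided by a Catalan number. For $K=2$ the minimal structure is almost surely an "N". For $K=3$, some "W" structure is capacity effective with probability exactly $3/5$.

## 7 Concluding Remarks

For equal nominal loads and independent exponential variation in the mean service times, we have found the exact joint law of the capacity and of the skill counts in the minimal capacity effective structure. Within this model, the results have the following implications for design.

1. With many servers of equal speed and as many classes, about 30% of the servers need no cross-training, while about 25% need three or more skills.
2. In the same setting, the heaviest concentration of skills is at a class rather than at a server. Both chaining and pure targeting are rarely capacity effective, but targeting a demand is exponentially more likely than chaining.
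3. When a fixed team covers many classes, skills should be shared in proportion to the square roots of the speeds. A server who is four times as fast should learn about twice as many classes.

Our summation over trees uses the equality of the nominal loads, and we do not have an analogue of Theorem 1 for unequal loads. It would also be interesting to find the limits in Theorem 2 when the density of the mean service times vanishes at the origin, which corresponds to milder heterogeneity.

## A Proofs for Section 4

### A.1 Proof of Proposition 1

We exclude two null sets of matrices. In the first, there is a cycle along which the products of the $\bar\mu_{j,k}$ over the odd edges and over the even edges are equal. In the second, two subsystems with no server or class in common have the same full flexibility capacity. The second set is null because multiplying the rates of one subsystem by $t$ multiplies its positive capacity by $t$ and leaves the other capacity unchanged.

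Let $\delta$ and $(s,y)$ be any optimal primal and dual solutions. Some $y_k$ is positive, so every $s_j$ is positive. Since $\bar\gamma>0$, every class $k$ has a server $j$ with $\delta_{j,k}>0$, and then $\bar\mu_{j,k}y_k=s_j>0$. Thus all dual variables are positive, and (1) and (2) are tight.

Let $T_1$ be the support of $\delta$, and let $T_2=\{(j,k):\bar\mu_{j,k}y_k=s_j\}$. Complementary slackness gives $T_1\subseteq T_2$, and the first exclusion shows that $T_2$ is a forest. The graph $T_1$ has no isolated vertex. On any of its components, the restriction of $\delta$ and the renormalized restriction of $(s,y)$ are feasible and complementary. That subsystem therefore has capacity $\bar\gamma$. By the second exclusion, $T_1$ is connected.

Hence $T_1=T_2$ is a spanning tree. This holds for every pairing of a primal with a dual optimum, so the tree is always the same, and we call it $T^*$. The equalities on $T^*$ and the normalization of $y$ determine $(s,y)$. The weights $s_j\delta_{j,k}$ have sum $s_j$ at server $j$ and sum $\bar\gamma y_k$ at class $k$. Weights on a tree are determined by their vertex sums, so $\delta$ is unique too.

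By uniqueness, (4) holds if and only if the structure contains $T^*$. Suppose that it does, and that $\gamma^*(\Gamma)=\bar\gamma$ for a proper subset $\Gamma$. Then $\delta^*$ is optimal for the LP of $\Gamma$. Let $(s',y')$ solve its dual, with $y'_k=0$ outside $\Gamma$. Complementary slackness gives $s'_j=\bar\mu_{j,k}y'_k$ on every edge of $T^*$. As $T^*$ is connected and some $y'_k$ vanishes, all of $y'$ vanishes. This contradicts $\sum_ky'_k=1$, so (5) holds.

### A.2 Proof of Proposition 2

Fix $T$ and $x>0$. Outside the null sets above, $(T^*,x^*)=(T,x)$ if and only if

$$\tau_{j,k}=a_jy_k\ \text{ on }T,\qquad\tau_{j,k}\ge a_jy_k\ \text{ off }T.\tag{17}$$

Necessity follows from dual feasibility and complementary slackness. Conversely, (17) makes $(s,y)$ feasible for (7), with value $S$. The allocation $\delta_{j,k}=x_{j,k}/s_j$ satisfies (2) and gives $\sum_j\delta_{j,k}\bar\mu_{j,k}=r_k/y_k=S$ for every $k$. Both solutions are therefore optimal.

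The map $x\mapsto(a_jy_k)_{(j,k)\in T}$ is the composition of four injective maps, with the following absolute Jacobian determinants.

1. The map from $x$ to $(s_1,\dots,s_M,r_1,\dots,r_{K-1})$ is given by the incidence matrix of $T$ with one vertex deleted. Removing leaves successively shows that its Jacobian is one.
2. The map to $(a_1,\dots,a_M,y_1,\dots,y_{K-1})$ is block triangular, with Jacobian $S^{-(K-1)}\prod_j(a_j/s_j)$.
3. The map to the variables $\log(a_jy_K)$, $j\le M$, and $\log(y_k/y_K)$, $k<K$, is block triangular. Since $y_K=1-\sum_{k<K}y_k$, its Jacobian is $1/(\prod_ja_j\prod_{k\le K}y_k)$.
4. Adding these variables along the edges of $T$, with value zero at class $K$, applies the transpose of the matrix in step 1. Exponentiating then gives the Jacobian $\prod_{(j,k)\in T}a_jy_k$.

Since $\sum_k(c_k-1)=M-1$, the product of the four Jacobians is

$$S^{-(M+K-2)}\prod_kr_k^{c_k-1}\prod_j\frac{a_j^{d_j}}{s_j}.$$

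In (17), each pair in $T$ contributes the density $e^{-a_jy_k}$, and each other pair contributes the probability $e^{-a_jy_k}$. Their product is $\exp(-\sum_ja_j)$ because $\sum_ky_k=1$. This proves (9).

## B Proofs for Section 5

### B.1 Proof of Proposition 3

We use Cayley's formula in the following form [16, Theorem 5.3.4]. For weights $w_i$ on a nonempty finite set $B$,

$$\sum_{\text{rooted trees on }B}\ \prod_{i\ne\text{root}}w_{\text{parent}(i)}=\Big(\sum_{i\in B}w_i\Big)^{|B|-1}.\tag{18}$$

*Step 1: from groupings to linkings.* A *linking* is a set of $M-1$ directed arcs between pieces with two properties. No piece is the tail of two arcs, and the arcs form a spanning tree on the servers when each server's pieces are identified and directions are ignored. The weight of a linking is the product, over its arcs, of the weight of the head piece.

Apply (18) in each block of a grouping, with arcs directed from child to parent. There are $(M+K-1)-K=M-1$ arcs and they connect the servers, so they form a linking.

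Conversely, the arcs of a linking form a forest on the pieces, which must have $K$ components. Each component has out-degrees at most one, so it is directed towards a unique root. The graph of servers and components is connected and has $M+K-1$ edges, so the components form a grouping.

Thus $H$ is the total weight of all linkings. Exactly $K$ pieces of a linking are not tails. Hence $KH$ is the total weight of linkings with one such piece marked.

*Step 2: decomposing a marked linking.* Root the tree of servers at the owner of the marked piece. Let $P$ be the set of nonroot servers $j$ for which the arc between $j$ and its parent points towards $j$. Let $Q$ be the complement of $P$, and write $p=|P|$.

Each server in $Q$ has one *special* piece. For the root this is the marked piece, and otherwise it is the tail of the arc to the parent. Call all other pieces *free*. There are $m=K+p-1$ free pieces, of which $m_Q=\sum_{j\in Q}(d_j-1)$ belong to $Q$.

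For a given $P$, a marked linking is specified uniquely by the following choices.

(a) Choose a special piece for each $j\in Q$. For each $j\in P$, choose the head of the arc from its parent. The total weight is $\prod_{j\in Q}d_j\prod_{j\in P}s_j$.

(b) Choose distinct free pieces as the tails of the arcs to the members of $P$ from their parents. Following parents from any member of $P$ must lead to $Q$. This divides the servers into clusters, one for each member of $Q$.

(c) Choose a rooted tree on the clusters. For each nonroot cluster, draw an arc from its special piece to any piece of the parent cluster. Applying (18) to the total weights of the clusters shows that these choices have total weight $S^{|Q|-1}$.

*Step 3: counting the choices in (b).* For $p\ge1$, the number of choices is $m_Q(m-1)!/(m-p)!$. We prove this by induction on $p$, for any distribution of $m\ge p$ free pieces among $Q$ and the members of $P$. The case $p=1$ is immediate.

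For $p\ge2$, take a member of $P$ that owns $d$ free pieces. It must select a piece that it does not own. Delete that piece, and merge the member with the piece's owner. For $m_Q$ of the selections, the new value of $m_Q$ is $m_Q+d-1$. For the other $m-m_Q-d$ selections, it is unchanged. By induction the count is

$$\big[m_Q(m_Q+d-1)+(m-m_Q-d)m_Q\big]\frac{(m-2)!}{(m-p)!}=m_Q\frac{(m-1)!}{(m-p)!}.$$

In our setting this equals $m_Q(K+p-2)!/(K-1)!$. This expression is also correct for $p=0$, because then $m_Q=K-1$. Multiplying the contributions of (a), (b), and (c), and summing over $P$, gives $KH$. This proves (10).

### B.2 Proof of Theorem 1

Order the edges of $T^*$ at each server independently and uniformly, and regard their weights $x^*_{j,k}$ as pieces. A spanning tree with such orderings is the same as a grouping whose blocks are labelled by the $K$ classes. By (9), the degrees and the ordered pieces have density

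$$\frac{K!\,H}{S^{M+K-2}}\prod_j\frac{a_j^{d_j}e^{-a_j}}{d_j!\,s_j}.$$

By Proposition 3, this depends only on the $d_j$ and $s_j$. Since $\delta^*_{j,k}=x^*_{j,k}/s_j^*$, part (ii) follows.

Let $g_d(t)=t^{d-1}e^{-t}/(d-1)!$. Integrating over the division of $s_j$ into pieces contributes $s_j^{d_j-1}/(d_j-1)!$. Changing variables from $s_j$ to $a_j$ contributes $s_j/a_j$. Thus $(d^*,a^*)$ has density

$$q(d,a)=\frac{K!\,H}{S^{M+K-2}}\prod_jg_{d_j}(a_j)\frac{s_j^{d_j-1}}{d_j!},\qquad\sum_jd_j=M+K-1.\tag{19}$$

Insert (10), and use

$$\frac{(K+|P|-2)!}{S^{K+|P|-1}}=\int_0^\infty u^{K+|P|-2}e^{-uS}\,du,\qquad K+|P|-1=\sum_{j\in P}d_j+\sum_{j\notin P}(d_j-1).$$

Write $V_j=g_{d_j}(a_j)g_{d_j}(us_j)$ and $V_j'=g_{d_j}(a_j)g_{d_j+1}(us_j)$. Then

$$\begin{aligned}q(d,a)&=\int_0^\infty\sum_P\Big(\sum_{i\notin P}\frac{d_i-1}u\Big)\prod_{j\in P}V_j'\prod_{j\notin P}V_j\,du\\&=\int_0^\infty\sum_{i=1}^M\frac{d_i-1}{u}\,V_i\prod_{j\ne i}(V_j+V_j')\,du.\end{aligned}\tag{20}$$

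It remains to compute the corresponding density for the staircases. Note that $g_d(t)$ is both the density of the $d$th point of a unit Poisson process and the probability of exactly $d-1$ points in $[0,t]$.

The hyperbola $ab=u$ crosses the $d$th vertical step at abscissa $a$ when $X_d=a$ and $Y_{d-1}\le u/a<Y_d$, where $Y_0=0$. This has density $g_d(a)g_d(u/a)$. It crosses the following horizontal step at abscissa $a$ when $Y_d=u/a$ and $X_d\le a<X_{d+1}$. This has density

$$g_d(u/a)\,\frac u{a^2}\,g_{d+1}(a)=g_d(a)g_{d+1}(u/a).$$

Hence $(D(u),A(u))$ has density

$$g_d(a)\big[g_d(u/a)+g_{d+1}(u/a)\big]=\frac{u^{d-1}}{((d-1)!)^2}\Big(1+\frac u{d\,a}\Big)e^{-a-u/a}.\tag{21}$$

Since $\beta_ju/a_j=us_j$, the pair $(D_j(\beta_ju),A_j(\beta_ju))$ has density $V_j+V_j'$.

Almost surely, no two servers jump at the same time. Thus $U$ is the time at which exactly one server $i$ jumps, to some level $d_i\ge2$. For that server's staircase, the abscissa and the time of this jump are $X_{d_i}$ and $X_{d_i}Y_{d_i-1}/\beta_i$. Their joint density at $(a_i,u)$ is

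$$g_{d_i}(a_i)\,g_{d_i-1}(us_i)\,s_i=\frac{d_i-1}u\,V_i.$$

This jump time equals $U$ exactly when the levels of all servers at that time add up to $M+K-1$. By independence, the vector $(D_j(\beta_jU),A_j(\beta_jU))_{j=1}^M$ therefore has density (20). This proves (i).

### B.3 Proof of Theorem 2

We use the standard formulas [12, Chapter 10]

$$\mathsf I_0=\sum_{i\ge0}\frac{u^i}{(i!)^2},\qquad\frac z2\mathsf I_1=\sum_{i\ge1}\frac{u^i}{i!\,(i-1)!},\qquad\int_0^\infty a^{\nu-1}e^{-a-u/a}\,da=2u^{\nu/2}\mathsf K_{|\nu|}.\tag{22}$$

Applying them to (21) gives (11)–(13). With derivatives taken in $z$, we have $\mathsf I_0'=\mathsf I_1$, $\mathsf K_0'=-\mathsf K_1$, $(z\mathsf I_1)'=z\mathsf I_0$, and $(z\mathsf K_1)'=-z\mathsf K_0$. It follows that

$$F'(u)=2\mathsf I_1\mathsf K_1>0,\qquad G'(u)=-F'(u)/u.\tag{23}$$

Also, $D(u)\to1$ as $u\downarrow0$ and $D(u)\to\infty$ as $u\to\infty$, so $F$ maps $(0,\infty)$ onto itself.

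By (21), the variables $D(u)$, $A(u)$, and $1/A(u)$ have moments of all orders. They are monotone in $u$ and almost surely continuous at each fixed $u>0$. By dominated convergence, they are continuous in mean square.

We first assume that $\rho$ is exponential, and use the representation in Theorem 1.

(i) Let $\xi_M$ and $\eta_M$ be the centered sums of the $D_j(u)$ and of the $1/A_j(u)$, respectively, each divided by $\sqrt M$. For fixed real $t$, put $w_t=u_M+t/\sqrt M$. Mean square continuity and Chebyshev's inequality give

$$M^{-1/2}\Big(\sum_jD_j(w_t)-(M+K-1)\Big)=\xi_M+F'(u)t+o_{\mathbb P}(1),$$

$$M^{-1/2}\Big(\sum_j\frac1{A_j(w_t)}-MG(u_M)\Big)=\eta_M+G'(u)t+o_{\mathbb P}(1).$$

The left sides are monotone in $t$, so the errors are uniform on bounded intervals. The first relation shows that $t_M=\sqrt M(U-u_M)$ is tight. Its left side vanishes at $t_M$, so $t_M=-\xi_M/F'(u)+o_{\mathbb P}(1)$. By (23), the second relation at $t_M$ becomes

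$$\frac{\bar\gamma-MG(u_M)}{\sqrt M}=\eta_M+\frac{\xi_M}u+o_{\mathbb P}(1).$$

The central limit theorem gives (i).

(ii) We have shown that $U\to u$ in probability. For $0<\varepsilon<u$, with probability tending to one, $D_j(u-\varepsilon)\le D_j(U)\le D_j(u+\varepsilon)$ for all $j$. The law of large numbers and the continuity of (11) give (ii).

(iii) For fixed $w>0$, formula (11) gives $\mathbb P(D(w)>d)=\exp(-2d\log d+O(d))$. The maximum of $M$ independent copies of $D(w)$ is therefore asymptotic in probability to $\log M/(2\log\log M)$. The bounds used in (ii) transfer this to $\max_jd_j^*$.

Next, the variables $\min_j\tau_{j,k}$ are independent exponentials of rate $M$, so

$$\max_k\min_j\tau_{j,k}=(1+o_{\mathbb P}(1))\frac{\log M}M.\tag{24}$$

Constraint (1) implies $c_k^*\ge\bar\gamma\min_j\tau_{j,k}$. Together with (24) and part (i), this completes (iii).

It remains to treat a general density $\rho$. Put $\theta=M^{-3/4}$. In the exponential model, (17) gives

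$$\max_{j,k}a_j^*y_k^*\le\frac{\max_ja_j^*}{\min_ja_j^*}\,\max_k\min_j\tau_{j,k}.$$

By Theorem 1 and the moments of $A(2u)$ and $1/A(u/2)$, both $\max_ja_j^*$ and $1/\min_ja_j^*$ are $o_{\mathbb P}(M^{1/10})$. By (24), all of the products $a_j^*y_k^*$ are less than $\theta$ with probability tending to one.

Now compare the laws of $\min\{\tau_{j,k},\theta\}$ under $\rho$ and under the exponential density. On $(0,\theta)$ the two densities are close to one and differ by $O(\theta)$. The two atoms at $\theta$ have masses close to one that differ by $O(\theta^2)$. The squared Hellinger distance is therefore $O(\theta^3)$ for one entry, and $O(MK\theta^3)=O(M^{-1/4})$ for the whole matrix.

The two matrices can thus be coupled so that their truncations at $\theta$ agree with probability tending to one. When they agree and all $a_j^*y_k^*<\theta$, the same pair $(T^*,x^*)$ satisfies (17) for both matrices. The two optimal solutions then coincide, and (i)–(iii) carry over.

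## C Proofs for Section 6

For $1/s$ exponential with mean one, let $\phi_i(u)=\mathbb E[s^ie^{-us}]$. By (22),

$$\phi_0=z\mathsf K_1,\qquad\phi_1=2\mathsf K_0,\qquad\phi_2=\phi_0/u.$$

We will also use $S^{-m}=\int_0^\infty u^{m-1}e^{-uS}\,du/(m-1)!$.

### C.1 Proof of Proposition 4

A spanning tree lies in a 2-chain if and only if it is a path. There are $(n!)^2$ spanning paths, all equally likely to be $T^*$. Consider the path that visits server 1, class 1, server 2, class 2, and so on. For this path, the product over classes in (14) is

$$\prod_{k=1}^{n-1}(x_{k,k}+x_{k+1,k}).$$

Write $S^{-(2n-2)}$ as an integral and expand the product, so that each class $k<n$ selects its left edge or its right edge. The expectation now factors over the servers. A server of degree two contributes $\phi_0$, $\phi_1/2$, or $\phi_2/6$ when zero, one, or two of its edges are selected. Server 1 contributes $\phi_1$ if its edge is selected and $\phi_0$ otherwise. Hence

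$$p_n=\frac{(n!)^2}{(2n-3)!}\int_0^\infty u^{2n-3}\begin{pmatrix}\phi_1&\phi_0\end{pmatrix}\begin{pmatrix}\phi_1/2&\phi_0\\ \phi_2/6&\phi_1/2\end{pmatrix}^{n-1}\begin{pmatrix}0\\1\end{pmatrix}du.$$

The matrix has eigenvalues $\ell_\pm=\mathsf K_0\pm\sqrt{2/3}\,\mathsf K_1$, with eigenvectors $(\pm\sqrt{6u},1)$. The vector $(0,1)$ is the average of these eigenvectors, which gives (15).

Write the integrand as $(u^2\ell_+)^{n-2}h_n(u)$. Since $|\ell_-|<\ell_+$, the nonnegative functions $h_n$ are bounded by the integrable function $uz\ell_+(\mathsf K_1+\sqrt6\,\mathsf K_0)$. They also converge to a positive limit, uniformly on compact subsets of $(0,\infty)$. The $n$th root of the integral therefore converges to $\max_uu^2\ell_+$. The $n$th root of the prefactor converges to $1/4$, and $u^2=z^4/16$. This proves (16).

### C.2 Proof of Proposition 5

Let $n\ge3$. There are $n\cdot n!$ structures of each targeted kind. Each is a spanning tree, so it is capacity effective exactly when it equals $T^*$. For the variables in (14),

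$$\mathbb E[S^{-(n-1)}]=\frac{J_n}{(n-2)!},\qquad\text{where }J_n=\int_0^\infty(u\phi_0)^{n-2}\phi_0^2\,du.$$

As $\phi_0^2$ is positive and integrable, $J_n^{1/n}\to\max_uu\phi_0=\max_zz^3\mathsf K_1/4$.

(i) With independent uniform variables $v_j$ on $(0,1)$, formula (14) gives

$$p_n^{\rm dem}=n\cdot n!\;\mathbb E\Big[S^{-(2n-2)}\Big(s_1+\sum_{j\ge2}s_jv_j\Big)^{n-1}\Big].$$

Given the $s_j$, the inner sum has mean at least $S/2$. Jensen's inequality yields

$$p_n^{\rm dem}\ge\frac{n\cdot n!}{2^{n-1}(n-2)!}\,J_n,$$

which proves the lower bound.

The comparison with (16) can be checked by hand. We have $\mathsf K_0\le\mathsf K_{1/2}\le\mathsf K_1\le\mathsf K_{3/2}$, where $\mathsf K_{1/2}=\sqrt{\pi/(2z)}\,e^{-z}$ and $\mathsf K_{3/2}=(1+1/z)\mathsf K_{1/2}$. Using $\max_zz^be^{-z}=(b/e)^b$, the constant in (16) is less than $0.116$, while $\max_zz^3\mathsf K_1/8>0.127$.

(ii) Let server 1 be the targeted server. With $v$ uniform on the simplex with $n$ coordinates, formula (14) gives

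$$p_n^{\rm srv}=n^2\,\mathbb E\Big[S^{-(2n-2)}\prod_{k=2}^n(s_k+s_1v_k)\Big].$$

By the inequality of arithmetic and geometric means, the product is at most $(S/(n-1))^{n-1}$. Therefore

$$p_n^{\rm srv}\le\frac{n^2J_n}{(n-1)^{n-1}(n-2)!}=\exp(-2n\log n+O(n)).$$

For the lower bound, restrict the expectation to the event that every $s_j$ lies in $[1,2]$. This event has probability $(e^{-1/2}-e^{-1})^n$. On it, the product is at least one and $S\le2n$, which gives the matching bound.

### C.3 Proof of Proposition 6

For two servers, a grouping joins one piece of each server and leaves the other pieces as singletons. Hence $H=d_2s_1+d_1s_2$, where $d_1+d_2=K+1$. Substitute $a_1=RB$ and $a_2=R(1-B)$ in (19). Then $1/S=RB(1-B)$, and $(d_1^*,R,B)$ has density

$$\frac{K!}{d_1!\,(d_1-1)!\,d_2!\,(d_2-1)!}\;R^Ke^{-R}\,\big(B(1-B)\big)^{K-1}\big(d_1B+d_2(1-B)\big).$$

The capacity is unchanged when $B$ is replaced by $1-B$. To find its joint law with $d_1^*$, we may therefore replace the last factor by its symmetrization, which is $(K+1)/2$. The density then factors, with $R$ gamma of shape $K+1$ and $B$ beta$(K,K)$. Integrating gives

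$$\mathbb P(d_1^*=d_1)=\frac{(K+1)\,(K!)^2\,((K-1)!)^2}{2\,(2K-1)!\;d_1!\,(d_1-1)!\,d_2!\,(d_2-1)!},$$

which equals the stated ratio. Finally, $\mathbb E[R]=K+1$ and $\mathbb E[B(1-B)]=K/(2(2K+1))$, which gives the mean of $1/\bar\gamma$.
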